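# Optimal Scale Functions for Nonparametric Clustering, and Why $k$-Means Is Harder than $\sqrt{k/n}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study clustering with an unbounded number of exponential-family clusters, viewed as regularized loss minimization. For every norm, we prove scaled uniform convergence with respect to the sum of the cluster norms under finite variance, a case left open by Honorio and Jaakkola. For the Euclidean norm, we determine the smallest function of the cluster norms that gives a dimension-free $1/\sqrt n$ rate. Up to a constant, it is $(\sum_j a_j^2\log(ej))^{1/2}$, where $a_1\ge a_2\ge\cdots$ are the cluster norms. We then show that no choice of estimator avoids the logarithm. The minimax excess risk of $k$-means on a high-dimensional unit ball is $\sqrt{k\log k/n}$, up to a factor of order $(\log\log k)^3$. In particular, the classical lower bound $\sqrt{k/n}$ is not the optimal rate.

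## 1. Introduction

A clustering method chooses a set of cluster parameters and charges each sample the loss of the cluster that fits it best. If the number of clusters is unrestricted, a regularizer is needed to control overfitting. It has to be large enough to pay for the gap between the empirical and the expected loss, and any surplus weakens the resulting guarantee.

(Honorio & Jaakkola, 2014) formalized this idea as *scaled uniform convergence*: the gap at each hypothesis is at most a rate times a *scale function* of that hypothesis. Every regularizer that dominates the scale function is then loss-consistent. For clustering, they used the sum of the cluster norms. They stated a rate for sub-Gaussian statistics and $O(\sqrt n)$ clusters of equal size, and reported that they could not obtain one under finite variance. Their formulation also raises a more basic question: how small can the scale function be?

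This question contains the classical one about a fixed number $k$ of clusters. For $k$-means on a high-dimensional unit ball, (Bartlett et al., 1998) proved a minimax lower bound of order $\sqrt{k/n}$. The dimension-free upper bound $k/\sqrt n$ of (Biau et al., 2008) was reduced to $\sqrt{k/n}$ times logarithms of $k$ and $n$ by (Fefferman et al., 2016) and (Appert & Catoni, 2021). (Klochkov et al., 2021) obtained bounds of this kind under two moments. For bounded data, (Cohen-Addad et al., 2025) removed the logarithms of $n$ and reached $\sqrt{k\log k/n}$. To our knowledge, the order of the lower bound has not been improved. A factor $\log k$ is known to occur in the VC dimension of $k$-fold unions (Eisenstat & Angluin, 2007; Csikós et al., 2019). Those results do not control margins, and they do not concern optimal clusterings.

In this paper, we prove four results.

1. The sum of the cluster norms is a valid scale function under finite variance, for every norm, with no restriction on the number or the sizes of the clusters (Theorem 1).
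2. For the Euclidean norm, a much smaller scale function $c_\star$ is valid (Theorem 2).
3. No function of the cluster norms improves on $c_\star$ by more than a constant (Theorem 3).
4. Every $k$-means estimator has worst-case excess risk at least of order $\sqrt{k\log k/n}\,/(\log\log k)^3$ (Theorem 4).

The last result shows that the correct exponent of $\log k$ in the minimax rate is $1/2$.

## 2. Preliminaries

Throughout, $C$ and $\kappa$ denote positive absolute constants that may change from line to line, and $\sigma_i,\sigma_{ij}$ denote independent uniform signs. We fix a norm $\|\cdot\|$ on $\mathbb R^p$, with dual norm $\|\cdot\|_*$.

### 2.1. Nonparametric Clustering

Consider an exponential family with sufficient statistic $\mathbf t(\mathbf x)\in\mathbb R^p$, log-partition function $A$, and a parameter set $\Theta$ that contains $\mathbf 0$. We take the base measure to be a probability measure under which $\mathbf t$ has a mean. We center $\mathbf t$ at this mean, which does not change the likelihood. Then $A(\mathbf 0)=0$, and $A\ge0$ by Jensen's inequality.

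A hypothesis is a sequence $\boldsymbol\theta=(\boldsymbol\theta^{(1)},\boldsymbol\theta^{(2)},\dots)$ in $\Theta$. A finite scale forces the parameters to tend to zero, so we always include the cluster $\boldsymbol\theta^{(0)}=\mathbf 0$. Given samples with statistics $\mathbf t_1,\dots,\mathbf t_n$, the empirical and expected losses are

$$\widehat{\mathcal L}_n(\boldsymbol\theta)=\frac1n\sum_i\inf_{j\ge0}\Big(-\langle\mathbf t_i,\boldsymbol\theta^{(j)}\rangle+A(\boldsymbol\theta^{(j)})\Big),\qquad \mathcal L(\boldsymbol\theta)=\mathbb E[\widehat{\mathcal L}_n(\boldsymbol\theta)].$$

The *Gaussian family* has $\mathbf t(\mathbf x)=\mathbf x$ and $A(\boldsymbol\nu)=\|\boldsymbol\nu\|_2^2/2$. Its loss is half the squared distance to the nearest center, up to a term that does not depend on $\boldsymbol\theta$.

### 2.2. Scale Functions

Following (Honorio & Jaakkola, 2014), we say that scaled uniform convergence holds with scale $c$ and rate $\varepsilon_{n,\delta}$ if, with probability at least $1-\delta$,

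$$(\forall\boldsymbol\theta\text{ with }c(\boldsymbol\theta)<\infty)\quad|\widehat{\mathcal L}_n(\boldsymbol\theta)-\mathcal L(\boldsymbol\theta)|\le\varepsilon_{n,\delta}\,c(\boldsymbol\theta).\tag{1}$$

Let $\mathcal R\ge c$ be a regularizer, let $\lambda_n=\alpha\varepsilon_{n,\delta}$ with $\alpha\ge1$, and let $\widehat{\boldsymbol\theta}_n$ minimize $\widehat{\mathcal L}_n+\lambda_n\mathcal R$ to within $\xi$. On the event (1) we have $\mathcal L\le\widehat{\mathcal L}_n+\lambda_n\mathcal R$. As in their Theorem 1, it follows that

$$\mathcal L(\widehat{\boldsymbol\theta}_n)\le\inf_{\boldsymbol\theta}\Big\{\mathcal L(\boldsymbol\theta)+\varepsilon_{n,\delta}\big(\alpha\mathcal R(\boldsymbol\theta)+c(\boldsymbol\theta)\big)\Big\}+\xi.\tag{2}$$

Write $a_1\ge a_2\ge\cdots$ for the norms $\|\boldsymbol\theta^{(j)}\|$ in decreasing order. We study the two scale functions

$$c_1(\boldsymbol\theta)=\sum_j a_j,\qquad c_\star(\boldsymbol\theta)=\Big(\sum_j a_j^2\log(ej)\Big)^{1/2}.$$

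Both are set to infinity if the norms do not tend to zero. For $k$ clusters of unit norm, $c_1=k$ and $k\log k\le c_\star^2\le k\log(ek)$.

### 2.3. Moments and Growth

**Assumption A** (Finite variance). *The samples are independent, not necessarily identically distributed, and $s^2=\frac1n\sum_i\mathbb E\|\mathbf t_i\|_*^2$ is finite.*

**Assumption B** (Linear growth). *There is $B>0$ such that $A(\boldsymbol\nu)\le B\|\boldsymbol\nu\|$ for all $\boldsymbol\nu\in\Theta$.*

Assumption B holds on all of $\mathbb R^p$ for families with bounded statistics. It holds for the Gaussian family on the Euclidean ball of radius $2B$. It places no restriction on the data.

## 3. Theoretical Results

All proofs are in Appendix A.

### 3.1. Finite Variance in Any Norm

We begin with the original scale function.

**Theorem 1** (Sum of norms). *Under Assumption A, scaled uniform convergence holds with scale $c_1$ and rate*

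$$\varepsilon_{n,\delta}=\frac Cn\Big(\mathbb E\Big\|\sum_i\sigma_i\mathbf t_i\Big\|_*^2\Big)^{1/2}+\frac{Cs}{\sqrt n}+\frac{s}{\sqrt{n\delta}}.$$

The first term is the dual-norm quantity that governs the estimation of a single distribution. In clustering, the log-partition terms do not cancel between $\widehat{\mathcal L}_n$ and $\mathcal L$, because the empirical and expected cluster proportions differ. The second term accounts for them, whatever the growth of $A$.

### 3.2. A Smaller Scale Function

The scale $c_1$ charges $k/\sqrt n$ for $k$ clusters of unit norm. For the Euclidean norm, this is far more than necessary.

**Theorem 2** (Euclidean scale). *For the Euclidean norm, under Assumptions A and B, scaled uniform convergence holds with scale $c_\star$ and rate*

$$\varepsilon_{n,\delta}=\frac{C(s+B)}{\sqrt n}+\frac{s}{\sqrt{n\delta}}.$$

If $\|\mathbf t_i\|_*\le b$ almost surely, the last term in Theorems 1 and 2 can be replaced by $b\sqrt{\log(1/\delta)/(2n)}$.

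The proof uses chaining with mutual information (Asadi et al., 2018), which is related to the PAC-Bayes chaining of (Appert & Catoni, 2021). Each link of our chain is an optimal rate-distortion channel. Its information cost is therefore bounded by the variance that it removes, and these variances telescope.

### 3.3. Minimality

The function $c_\star$ is tight for every finite profile of cluster norms.

**Theorem 3** (Smallest scale). *Consider the Gaussian family, with $\Theta$ the Euclidean unit ball. For every finitely supported sequence $1\ge a_1\ge a_2\ge\cdots\ge0$, there are a dimension $p$ and a distribution on the unit ball of $\mathbb R^p$ with the following property. For all large $n$, with probability at least $3/4$ over $n$ i.i.d. samples, some $\boldsymbol\theta$ with $\|\boldsymbol\theta^{(j)}\|=a_j$ for all $j$ satisfies*

$$|\widehat{\mathcal L}_n(\boldsymbol\theta)-\mathcal L(\boldsymbol\theta)|\ge\kappa\,c_\star(\boldsymbol\theta)/\sqrt n .$$

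Suppose that a scale $c$ depends only on the cluster norms, and satisfies (1) with $\varepsilon_{n,1/2}=1/\sqrt n$ for all distributions on unit balls. Theorem 3 gives $c\ge\kappa c_\star$ at every hypothesis with finitely many nonzero clusters.

### 3.4. The Minimax Rate of $k$-Means

Theorem 3 does not by itself limit estimators, since its large deviations may occur at poor clusterings. Our main result does. For $k$ centers, with no extra center at the origin, let $\mathcal W_{\mathcal D}(\boldsymbol\theta)=\mathbb E_{\mathbf x\sim\mathcal D}\min_{j\le k}\|\mathbf x-\boldsymbol\theta^{(j)}\|_2^2$. Define

$$\mathcal M(k,n,p)=\inf_{\widehat{\boldsymbol\theta}_n}\sup_{\mathcal D}\Big(\mathbb E\,\mathcal W_{\mathcal D}(\widehat{\boldsymbol\theta}_n)-\min_{\boldsymbol\theta}\mathcal W_{\mathcal D}(\boldsymbol\theta)\Big).$$

The supremum is over distributions on the unit ball of $\mathbb R^p$. The infimum is over all rules, possibly randomized, that map $n$ i.i.d. samples to $k$ centers.

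**Theorem 4** (Minimax rate). *There is an absolute constant $k_0$ such that, for all $k\ge k_0$ and all $n,p\ge k\log k$,*

$$\frac{\kappa}{(\log\log k)^3}\sqrt{\frac{k\log k}{n}}\;\le\;\mathcal M(k,n,p)\;\le\;C\sqrt{\frac{k\log k}{n}}.$$

The upper bound is due to (Cohen-Addad et al., 2025), and it also follows from our proof of Theorem 2. The lower bound is new.

The construction of (Bartlett et al., 1998) hides about one binary decision per cluster. Ours hides about $\log k/\log\log k$ of them. The data are words of a subcode of a Reed–Solomon code, and the clusters of interest are affine lines. The number of such lines through a point is exponential in the length of a line. Every packing with the right number of lines gives an *exactly* optimal clustering. An arbitrarily small perturbation of the distribution therefore decides among the packings, which is why the bound holds for all large $n$.

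## 4. Examples

### 4.1. Losses

We first return to the $\ell_1$ setting of (Honorio & Jaakkola, 2014).

**Claim i** (Sparse cluster parameters). *Let the samples be independent and let $c(\boldsymbol\theta)=\sum_j\|\boldsymbol\theta^{(j)}\|_1$. If every coordinate of $\mathbf t$ has second moment at most $v^2$, then (1) holds with rate $Cv\sqrt{p/(n\delta)}$. If $\|\mathbf t\|_\infty\le b$, as for discrete MRFs, then it holds with rate $Cb\sqrt{\log(2p/\delta)/n}$.*

These rates have the same dependence on $p$, $n$ and $\delta$ as their rates for a single distribution.

### 4.2. Regularizers

Mixed norms exhibit a sharp threshold, and the Frobenius norm falls just outside it.

**Claim ii** (Mixed norms). *Let $c_r(\boldsymbol\theta)=(\sum_j\|\boldsymbol\theta^{(j)}\|_2^r)^{1/r}$ with $r\ge1$. For the Gaussian family, with data and centers in the unit ball, (1) holds with scale $c_r$ at a dimension-free rate $O(1/\sqrt n)$ if and only if $r<2$.*

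One regularizer also serves all numbers of clusters at once.

**Claim iii** (Unknown number of clusters). *In the setting of Theorem 2, take $\mathcal R=c_\star$ and $\alpha=1$. Let $\mathcal L_k$ be the infimum of the expected loss over $k$ clusters of norm at most one. With probability at least $1-\delta$,*

$$\mathcal L(\widehat{\boldsymbol\theta}_n)\le\inf_{k\ge1}\Big\{\mathcal L_k+2\varepsilon_{n,\delta}\sqrt{k\log(ek)}\Big\}+\xi.$$

### 4.3. Rates and Novel Results

*Table 1.* Orders of magnitude at fixed confidence. The last three rows are for the Euclidean norm and $k$ centers in the unit ball.

| Problem | Earlier work | This paper |
|---|---|---|
| Sum of $\ell_1$-norms, finite variance | no decreasing rate | $\sqrt{p/n}$ |
| Upper bound, finite variance | $\sqrt{k/n}\;\mathrm{polylog}(n)$ | $\sqrt{k\log k/n}$, for all $k$ at once |
| Lower bound, uniform deviation | $\sqrt{k/n}$ | $\sqrt{k\log k/n}$, for large $n$ |
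| Lower bound, minimax excess risk | $\sqrt{k/n}$ | $\sqrt{k\log k/n}\,/(\log\log k)^3$ |

## 5. Concluding Remarks

The scale function is determined up to a constant, but the minimax rate is determined only up to $(\log\log k)^3$. We do not know whether an iterated logarithm belongs in the true rate. The constants in our lower bound are very far from practical, so Theorem 4 is a statement about orders of growth. It also remains to find the smallest scale function for other norms, and to decide whether Theorem 2 holds without Assumption B.

## A. Detailed Proofs

Let $f_{\boldsymbol\theta}(\mathbf t)=\sup_j(\langle\mathbf t,\boldsymbol\theta^{(j)}\rangle-A(\boldsymbol\theta^{(j)}))_+$, so that the loss is $-f_{\boldsymbol\theta}$. By monotone convergence, it suffices to prove Theorems 1 and 2 for hypotheses with finitely many nonzero clusters.

Both proofs use the following fact. Let $\mathcal G$ be a class of continuous functions that contains zero and satisfies $0\le g(\mathbf t)\le\|\mathbf t\|_*$. With probability at least $1-\delta$,

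$$\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\big(g(\mathbf t_i)-\mathbb Eg(\mathbf t_i)\big)\Big|\le\frac4n\,\mathbb E\sup_{g\in\mathcal G}\sum_i\sigma_ig(\mathbf t_i)+\frac{s}{\sqrt{n\delta}}.\tag{3}$$

Indeed, symmetrization bounds the mean of the left side by the first term. Replacing $\mathbf t_i$ with $\mathbf t_i'$ changes the left side by at most $\max(\|\mathbf t_i\|_*,\|\mathbf t'_i\|_*)/n$. The Efron–Stein inequality therefore bounds its variance by $s^2/n$, and Chebyshev's inequality gives (3). For bounded statistics, McDiarmid's inequality gives the alternative last term stated after Theorem 2.

### A.1. Proof of Theorem 1

*Proof.* Let $\mathcal U$ consist of the functions $h(\mathbf t)=(\langle\mathbf u,\mathbf t\rangle-\beta)_+$ with $\|\mathbf u\|\le1$ and $\beta\ge0$. After sorting the clusters, we can write $f_{\boldsymbol\theta}/c_1(\boldsymbol\theta)=\max_jb_jh_j$, with $h_j\in\mathcal U$, $b_1\ge b_2\ge\cdots\ge0$ and $\sum_jb_j\le1$. Let $\mathcal G$ be the class of all such finite maxima.

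Condition on the samples. The vector-contraction inequality of (Maurer, 2016) states that if $\phi$ is 1-Lipschitz for the Euclidean norm, then for any class of vector-valued maps $F$,

$$\mathbb E\sup_F\sum_i\sigma_i\phi(F(\mathbf t_i))\le\sqrt2\,\mathbb E\sup_F\sum_{i,j}\sigma_{ij}F_j(\mathbf t_i).$$

We apply it with $\phi=\max$. The variables $Z_j=\sup_{h\in\mathcal U}\sum_i\sigma_{ij}h(\mathbf t_i)$ are nonnegative and i.i.d. Let $\bar Z_m$ be the average of the first $m$ of them. Summation by parts gives

$$\sum_jb_jZ_j=\sum_mm(b_m-b_{m+1})\bar Z_m\le\sup_m\bar Z_m .$$

The averages form a reverse martingale, so Doob's inequality yields

$$\mathbb E_\sigma\sup_{g\in\mathcal G}\sum_i\sigma_ig(\mathbf t_i)\le2\sqrt2\,(\mathbb E_\sigma Z_1^2)^{1/2}.$$

Put $r_i=\|\mathbf t_i\|_*$. Replacing $\beta$ by $\min(\beta,r_i)$ does not change $h(\mathbf t_i)$. The contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) removes the positive part at the cost of a factor two in $L_2$, so

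$$(\mathbb E_\sigma Z_1^2)^{1/2}\le2\Big(\mathbb E_\sigma\Big\|\sum_i\sigma_i\mathbf t_i\Big\|_*^2\Big)^{1/2}+2\Big(\mathbb E_\sigma\sup_{\beta\ge0}\Big|\sum_i\sigma_i\min(\beta,r_i)\Big|^2\Big)^{1/2}.$$

Order the nonzero $r_i$ increasingly. The multipliers $\min(1,\beta/r_i)$ are then nonincreasing and lie in $[0,1]$. Hence $|\sum_i\sigma_i\min(\beta,r_i)|\le\max_m|\sum_{i\le m}\sigma_ir_i|$. By Doob's inequality, the right side has $L_2$ norm at most $2(\sum_ir_i^2)^{1/2}$. Averaging over the samples and applying (3) completes the proof. □

### A.2. Proof of Theorem 2

All norms are Euclidean from here on, and $\|u\|_G^2=u^\top Gu$. The first lemma restates the optimality conditions of rate-distortion theory and of mixture likelihoods (Berger, 1971; Lindsay, 1983).

**Lemma 1.** *Let $U$ be a random vector with finitely many values, and let $G\succ0$. There is a random vector $Y$ with finitely many values, coupled with $U$, such that $Y=\mathbb E[U|Y]$ and*

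$$(\forall h)\ \ \mathbb E[e^{\langle h,U-Y\rangle}\mid Y]\le e^{h^\top G^{-1}h/2},\qquad I(U;Y)\le\tfrac12\mathbb E\|Y-\mathbb EU\|_G^2 .$$

*Proof.* Let $\pi$ be the law of $U$, and let $K(u,y)=e^{-\|u-y\|_G^2/2}$. Choose a probability measure $\nu$ that maximizes $\mathbb E\log Z(U)$, where $Z(u)=\int K(u,y)\,d\nu(y)$. The vectors $K(\cdot,y)$, together with zero, form a compact set, and placing mass on zero is never optimal. By Carathéodory's theorem, a maximizer with finite support exists.

Moving $\nu$ toward a point mass shows that $w(y):=\mathbb E[K(U,y)/Z(U)]\le1$ for every $y$. Since $\int w\,d\nu=1$, equality holds on the support of $\nu$.

Give $(U,Y)$ the law $\pi(u)\nu(y)K(u,y)/Z(u)$, whose marginals are $\pi$ and $\nu$. The inequality $w(y+G^{-1}h)\le1$ is the claimed exponential bound. Letting $h\to0$ in that bound gives $Y=\mathbb E[U|Y]$. Finally, comparing $\nu$ with the point mass at $\mathbb EU$ gives

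$$I(U;Y)=-\mathbb E\log Z(U)-\tfrac12\mathbb E\|U-Y\|_G^2\le\tfrac12\mathbb E\|U-\mathbb EU\|_G^2-\tfrac12\mathbb E\|U-Y\|_G^2 .$$

The right side equals $\frac12\mathbb E\|Y-\mathbb EU\|_G^2$. □

**Lemma 2.** *Let $\ell_j=\log(ej)$. For every $k$ and all vectors $x_1,\dots,x_n$,*

$$\mathbb E\sup_{\sum_{j\le k}\|u_j\|^2\le1}\ \sum_i\sigma_i\max_{j\le k}\frac{\langle u_j,x_i\rangle}{\sqrt{\ell_j}}\le C\Big(\sum_i\|x_i\|^2\Big)^{1/2}.$$

*Proof.* Let $U=(U_1,\dots,U_k)$ be a maximizer, chosen as a function of $\sigma$, and let $V_i=\max_j\langle U_j,x_i\rangle/\sqrt{\ell_j}$. We have to bound $\mathbb E\langle\sigma,V\rangle$.

**Step 1: revealing $U$ gradually.** Let $\Sigma_j$ be the covariance of $U_j$, so that $\sum_j\operatorname{tr}\Sigma_j\le1$. For $m\ge0$, set

$$\tau_m=2^{m-1},\qquad G_m=\bigoplus_j(\tau_mI+\tau_m^2\Sigma_j).$$

Let $\mathcal F_0$ be trivial and $Y_0=\mathbb EU$. For $m\ge1$, apply Lemma 1 with the matrix $G_m$ to the conditional law of $U$ given $\mathcal F_{m-1}$, using fresh randomness. Call the result $Y_m$, and let $\mathcal F_m$ be generated by $Y_1,\dots,Y_m$. Then $Y_m=\mathbb E[U|\mathcal F_m]$ and

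$$\mathbb E[e^{\langle h,U-Y_m\rangle}\mid\mathcal F_m]\le e^{h^\top G_m^{-1}h/2}.\tag{4}$$

For $m=0$, this follows from Hoeffding's lemma and $G_0\preceq I$. In particular, $\operatorname{Cov}(U|\mathcal F_m)\preceq G_m^{-1}$, so $Y_m\to U$ almost surely and in $L_2$.

Let $\Delta_m=Y_m-Y_{m-1}$ and $I_m=I(U;Y_m|\mathcal F_{m-1})$. Let $e$ be a unit eigenvector of one block $\Sigma_j$, with eigenvalue $\mu>0$. Then $\mathbb E\langle\Delta_m,e\rangle^2\le\min(\mu,4/(\tau_m^2\mu))$, and so

$$\sum_{m\ge1}\tau_m\mu\,\mathbb E\langle\Delta_m,e\rangle^2\le\sum_m\min(\tau_m\mu^2,4/\tau_m)\le8\mu .$$

We also have $\sum_m\mathbb E\|\Delta_m\|^2\le1$. Lemma 1 now gives

$$\sum_{m\ge1}\frac{I_m}{\tau_m}\le\frac12\sum_{m\ge1}\frac{\mathbb E\|\Delta_m\|_{G_m}^2}{\tau_m}\le5.\tag{5}$$

**Step 2: the variance that remains in a maximum.** We claim that

$$\sum_{m\ge0}\tau_m\,\mathbb E\operatorname{Var}(V_i|\mathcal F_m)\le C\|x_i\|^2.\tag{6}$$

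By homogeneity, let $x=x_i$ be a unit vector. Put $\zeta_j=\langle U_j,x\rangle$, and let $\zeta_{j,m}$ and $v_{j,m}$ be its conditional mean and variance given $\mathcal F_m$. Let $J=J(U)$ attain the maximum in $V_i$.

Draw a conditionally independent copy $U'$ of $U$ given $\mathcal F_m$. Then $\operatorname{Var}(V_i|\mathcal F_m)=\mathbb E[(V_i-V_i')_+^2|\mathcal F_m]$, and $V_i-V_i'\le(\zeta_J-\zeta'_J)/\sqrt{\ell_J}$. The index $J$ does not depend on $m$. Therefore the left side of (6) is at most $\mathbb E\max_jQ_j/\ell_j$, where

$$Q_j=\sum_{m\ge0}\tau_m\big[(\zeta_j-\zeta_{j,m})^2+v_{j,m}\big].$$

Fix $j$, and let $\delta_m=\zeta_{j,m+1}-\zeta_{j,m}$. Since $\zeta_j-\zeta_{j,m}=\sum_{l\ge m}\delta_l$, Young's convolution inequality gives

$$\sum_m\tau_m(\zeta_j-\zeta_{j,m})^2\le(1-2^{-1/2})^{-2}\sum_m\tau_m\delta_m^2\le12\sum_m\tau_m\delta_m^2 .$$

Split $x=x_m^++x_m^-$, where $x_m^-$ is the projection on the eigenvectors of $\Sigma_j$ whose eigenvalues satisfy $\tau_m\mu\le j^{-2}$. Define $\delta_m^\pm$ and $v_m^\pm$ as $\delta_m$ and $v_{j,m}$, with $x_m^\pm$ in place of $x$. Then

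$$Q_j\le24(Q_j^++Q_j^-),\qquad Q_j^\pm=\sum_m\tau_m\big[(\delta_m^\pm)^2+v_m^\pm\big].$$

For the small eigenvalues, summing a geometric series gives

$$\mathbb EQ_j^-\le2\sum_m\tau_m(x_m^-)^\top\Sigma_jx_m^-\le4/j^2 .$$

For the other eigenvalues, let $s_m=(x_m^+)^\top(I+\tau_m\Sigma_j)^{-1}x_m^+\le1$. For each eigenvalue $\mu$, at most $2\log_2j+1$ indices satisfy $j^{-2}<\tau_m\mu\le1$. The later indices contribute at most $2$ to the sum of $(1+\tau_m\mu)^{-1}$. Hence $\sum_ms_m\le3\ell_j$.

By (4), we have $\tau_mv_m^+\le s_m$. By (4) and Jensen's inequality, $\sqrt{\tau_m}\,\delta_m^+$ is conditionally sub-Gaussian with variance proxy $s_m$. Consequently,

$$\mathbb E[e^{\tau_m(\delta_m^+)^2/4}\mid\mathcal F_m]\le(1-s_m/2)^{-1/2}\le e^{s_m/2}.$$

Iterating gives $\mathbb Ee^{Q_j^+/4}\le e^{9\ell_j/4}$, and hence $\mathbb E(Q_j^+-17\ell_j)_+\le4e^{-2\ell_j}\le j^{-2}$. Altogether,

$$\mathbb E\max_jQ_j/\ell_j\le24\Big(17+\sum_j5j^{-2}\Big),$$

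which proves (6).

**Step 3: chaining.** Let $S_m=\mathbb E[\sigma|\mathcal F_m]$ and $W_m=\mathbb E[V|\mathcal F_m]$. A law on the discrete cube with mean $b$ has relative entropy at least $\|b\|^2/2$ from the uniform law. Together with data processing, this gives $\mathbb E\|S_m\|^2\le2\sum_{l\le m}I_l$. Since $W_m\to V$ in $L_2$,

$$\mathbb E\langle\sigma,V\rangle=\sum_{m\ge1}\mathbb E\langle S_m,W_m-W_{m-1}\rangle\le\Big(\sum_{m\ge1}\frac{\mathbb E\|S_m\|^2}{\tau_m}\Big)^{1/2}\Big(\sum_{m\ge1}\tau_m\mathbb E\|W_m-W_{m-1}\|^2\Big)^{1/2}.$$

The first factor is at most $\sqrt{20}$ by (5). The second is at most $C(\sum_i\|x_i\|^2)^{1/2}$ by (6). □

*Proof of Theorem 2.* Sort the clusters by decreasing norm, with a zero cluster last. Set

$$x_i=(\mathbf t_i,-B),\qquad u_j=\frac{\sqrt{\ell_j}}{\sqrt2\,c_\star(\boldsymbol\theta)}\big(\boldsymbol\theta^{(j)},A(\boldsymbol\theta^{(j)})/B\big).$$

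Assumption B gives $\sum_j\|u_j\|^2\le1$. Moreover, $f_{\boldsymbol\theta}(\mathbf t_i)/c_\star(\boldsymbol\theta)=\sqrt2\max_j\langle u_j,x_i\rangle/\sqrt{\ell_j}$. The constant in Lemma 2 does not depend on $k$, so by monotone convergence the bound covers all finite numbers of clusters together. Apply (3) to zero and the functions $f_{\boldsymbol\theta}/c_\star(\boldsymbol\theta)$. □

### A.3. Proof of Theorem 3

*Proof.* We use the rectangle decomposition of (Lupanov, 1956). For $t\ge1$, let $M_t=t2^t$ and $k_t=2\cdot4^t$. Every subset of the grid $[M_t]^2$ is a union of $k_t$ rectangles $S\times T$, possibly empty, with $|S|,|T|\le t$.

To see this, split the rows into $2^t$ groups of size $t$. Within a group, classify the columns by their $2^t$ possible membership patterns, and cut each class into pieces of size at most $t$. Each piece gives one rectangle, and there are at most $M_t/t+2^t$ pieces per group. For $t=0$, put $M_0=k_0=1$.

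We may assume $a_1>0$. Write $\bar t=\max(t,1)$ and $K_t=k_0+\dots+k_t$. Assign consecutive groups of $k_0,k_1,\dots$ clusters to the grids $t=0,1,\dots$, and set

$$\gamma_t=\frac{a_{K_t}}{2\sqrt{\bar t}},\qquad W=\sum_t\gamma_t^2M_t^2=\frac14\sum_ta_{K_t}^2\,\bar t\,4^t.$$

Grouping the indices $K_t\le j<K_{t+1}$ shows that $\sum_ja_j^2\log(ej)\le CW$.

Take orthonormal vectors $e_0$ and $e_\perp$, together with row vectors $e^t_u$ and column vectors $f^t_v$ for each grid with $\gamma_t>0$. Give mass $\gamma_t^2/(2W)$ to each point

$$x^t_{uv}=e_0/\sqrt2+(e_u^t+f_v^t)/2 .$$

Give the remaining mass $1/2$ to $e_0/\sqrt2$.

If cluster $j$ is assigned to grid $t$, it can represent any rectangle $S\times T$ with $|S|,|T|\le\bar t$ by

$$\boldsymbol\theta^{(j)}=\gamma_t\Big(\sum_{u\in S}e_u^t+\sum_{v\in T}f_v^t\Big)+\frac{a_j^2-\gamma_t}{\sqrt2}\,e_0+b\,e_\perp .$$

Each of the first two terms has squared norm at most $a_j^2/2$, so we can choose $b$ to make $\|\boldsymbol\theta^{(j)}\|=a_j$. The score $\langle x,\boldsymbol\theta^{(j)}\rangle-a_j^2/2$ equals $\gamma_t/2$ on the rectangle, and is nonpositive at every other support point. If $\gamma_t=0$, we take $\boldsymbol\theta^{(j)}=a_je_\perp$.

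Write $\gamma(x)=\gamma_t$ on grid $t$. For every set $E$ of grid points, some hypothesis with the prescribed norms thus has $f_{\boldsymbol\theta}=\gamma1_E/2$ on the support.

Let $\Delta(x)$ be the empirical mass of $x$ minus its true mass. By the central limit theorem, for large $n$, each grid point satisfies $|\Delta(x)|\ge\gamma(x)/(20\sqrt{Wn})$ with probability at least $0.9$. By Markov's inequality, with probability at least $0.8$, such points carry at least half of the total $\sum_x\gamma(x)^2=W$. On that event, either $E=\{\Delta>0\}$ or $E=\{\Delta<0\}$ gives a deviation of at least

$$\frac14\sum_x\gamma(x)|\Delta(x)|\ge\frac1{160}\sqrt{W/n}.\qquad\square$$

### A.4. Proof of Theorem 4

We need a code with many words of minimum weight, and a way to pack lines in it. The first lemma is in the spirit of (Justesen & Høholdt, 2001) and (Ashikhmin et al., 2001), with an added property for triples.

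**Lemma 3** (Code). *Let $d$ be a sufficiently large multiple of five, and let $q$ be a prime in $[2^{400}d,2^{401}d]$. Put $a=3d/5$ and $h=\lfloor d/(10\log_2q)\rfloor$. There are distinct $\omega_1,\dots,\omega_d\in\mathbb F_q$ and a linear space $\mathcal V$ of polynomials of degree at most $a$, containing the constants, with the following properties. Write $z(f)=|\{i:f(\omega_i)=0\}|$.*

*(a) At least $2^{d/10}$ monic polynomials $f\in\mathcal V$ have $z(f)=a$.*

*(b) If $f_1,f_2\in\mathcal V$ are linearly independent, then one of $f_1$, $f_2$, $f_1-f_2$ has $z\le a-h$.*

*Proof.* Choose the $\omega_i$ uniformly without replacement. Let $\mathcal V$ be the common kernel of $g=\lceil0.8d/\log_2q\rceil$ independent uniform linear functionals that vanish on the constants. Write $\Pi_S=\prod_{i\in S}(X-\omega_i)$.

For (a), consider the $\Pi_S$ with $|S|=a$ and $1\in S$. There are at least $2^{0.95d}$ of them. They are monic and vanish at $\omega_1$, so they are pairwise linearly independent modulo constants. The events $\Pi_S\in\mathcal V$ are therefore pairwise independent, each with probability $q^{-g}$. By Chebyshev's inequality, (a) holds with probability $1-o(1)$.

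For (b), consider linearly independent $f_1,f_2$ of degree at most $a$ such that $f_1$, $f_2$ and $f_3=f_1-f_2$ all have $z>a-h$. Let $Z_0$ index their common zeros, and let $Z_l$ index the other zeros of $f_l$. These four sets are disjoint. With $r=a-|Z_0|$, we have

$$r-h<|Z_l|\le r,\qquad f_l=\Pi_{Z_0}\Pi_{Z_l}w_l,\qquad\deg w_l<h\qquad(l=1,2,3).$$

Case 1: $r\le d/64$. The binary entropy of $1/64$ is less than $0.12$. So there are at most $2^d\,2^{0.24d}q^{2h}\le2^{1.44d}$ such pairs. Since $Z_0$ is nonempty, each pair is linearly independent modulo constants. It lies in $\mathcal V$ with probability $q^{-2g}\le2^{-1.6d}$. With probability $1-o(1)$, none of them does.

Case 2: $r>d/64$. Then $|Z_3|\ge d/128$. The polynomial $\Pi_{Z_1}w_1-\Pi_{Z_2}w_2$ is nonzero, has degree at most $d$, and vanishes at $\omega_i$ for all $i\in Z_3$. Fix $Z_1,Z_2,Z_3,w_1,w_2$, and condition on the $\omega_i$ with $i\notin Z_3$. This event then has probability at most $(d/(q-d))^{d/128}\le2^{-3d}$. There are at most $4^dq^{2h}\le2^{2.2d}$ choices, so with probability $1-o(1)$ this case does not occur. □

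The second lemma is an instance of the nibble method (Rödl, 1985). We include a proof because our lines are as long as the logarithm of the degree.

**Lemma 4** (Packing). *Consider a family of lines on $N$ points. Each line has $q$ points, each point lies on $D$ lines, and two lines share at most one point. Let $q$ exceed an absolute constant, let $\alpha\in[1/q,1]$, and assume $De^{-2\alpha q}\ge q^8$. Let $U_0$ contain each point independently with probability $p_0\ge e^{-\alpha}$. Using only $U_0$ and independent randomness, one can select disjoint lines inside $U_0$ that cover at least $\alpha N/400$ points in expectation.*

*Proof.* We run $\lfloor\alpha q\rfloor$ rounds, indexed from $r=0$. Put $p_r=p_0e^{-r/q}\ge e^{-2\alpha}$ and $D_r=Dp_r^{q-1}\ge q^8$. In round $r$, a line is *live* if it lies in $U_r$. A live line is *eligible* if each of its points lies on at most $2D_r$ live lines.

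Give each eligible line an independent Poisson number of marks, with mean $1/(2qD_r)$. The total intensity through a point is at most $1/q$. Give each point of $U_r$ independent private Poisson marks that bring this total to exactly $1/q$. Obtain $U_{r+1}$ by deleting the marked points and all points of marked lines. Select the marked lines that meet no other marked line. The selected lines of all rounds are disjoint.

Let $S\subseteq U_r$ have at most $3q$ points. A pair of points lies on at most one line. So the intensity of the marks that meet $S$ lies between $|S|/q-\binom{|S|}2/(2qD_r)$ and $|S|/q$. By induction on $r$, every set $S$ of at most $3q$ points satisfies

$$p_r^{|S|}\le\mathbb P[S\subseteq U_r]\le(1+q^{-5})\,p_r^{|S|}.\tag{7}$$

Condition on a line $L$ being live, and fix one of its points. Let $Y$ count the other live lines through this point, and let $\mu=(D-1)p_r^{q-1}$. Applying (7) to $L$ and to its unions with one or two of these lines gives

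$$\mathbb E[(Y-\mu)^2\mid L\text{ live}]\le3q^{-5}\mu^2+2\mu.$$

Hence $Y+1>2D_r$ has conditional probability at most $1/(2q)$. By a union bound, $L$ is eligible with conditional probability at least $1/2$.

An eligible line is marked with probability at least $1/(4qD_r)$. Independently, no other line meeting it is marked with probability at least $1/e$. There are $ND/q$ lines, so the expected number of points covered in round $r$ is at least

$$ND\,p_r^q\cdot\frac1{8eqD_r}=\frac{Np_r}{8eq}.$$

Summing over the rounds gives at least $\alpha N/(16e^3)$. □

*Proof of Theorem 4.* We work with the gain

$$G_{\boldsymbol\theta}(x)=\max_{j\le k}\big(2\langle x,\boldsymbol\theta^{(j)}\rangle-\|\boldsymbol\theta^{(j)}\|^2\big)=\|x\|^2-\min_{j\le k}\|x-\boldsymbol\theta^{(j)}\|^2.$$

Write $\mathrm{Opt}(P)=\max_{\boldsymbol\theta}PG_{\boldsymbol\theta}$. The excess risk of $\boldsymbol\theta$ under $P$ is $\mathrm{Opt}(P)-PG_{\boldsymbol\theta}$.

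It is convenient to use the ball of radius $\sqrt2$, which only doubles the risks. Optimal centers can be taken in that ball. Symmetrization and Lemma 2, with the intercept as an additional coordinate, give

$$\mathbb E\sup_{\boldsymbol\theta}|(P_n-P)G_{\boldsymbol\theta}|\le\frac{B_k}{\sqrt n},\qquad B_k=C\sqrt{k\log k},\tag{8}$$

where $P_n$ is the empirical measure and the centers range over the ball. This proves the upper bound for the empirical minimizer. We now prove the lower bound.

**Step 1: the points.** Let $d$ be the largest multiple of five with $(2^{401}d)^d\le k$, and apply Lemma 3. Then $d$ and $q$ have order $\log k/\log\log k$, and $N=|\mathcal V|\le k$. Put

$$T=\lfloor kq/(3N)\rfloor,\qquad \beta=k-TN/q,\qquad\eta=\frac{h}{13d},\qquad y=\frac35-\eta.$$

Thus $kq/6\le TN\le kq/3$, and $\eta$ has order $1/\log\log k$.

Take $2T$ disjoint copies of $\mathcal V$, whose elements we call *words*. Each coset of the constants in each copy starts a *block*. Add empty blocks until there are $\beta$ blocks, and then add $q-1$ new points, called *anchors*, to every block. The resulting set $\mathcal X$ has at most $2kq$ points.

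We embed $\mathcal X$ using an orthonormal family of vectors $e$. A word $v$ of copy $t$ and block $b$, and an anchor $u$ of block $b$, are mapped to

$$x_v=\frac1{\sqrt d}\sum_{i\le d}e_{t,i,v(\omega_i)}+\sqrt y\,e_b,\qquad x_u=e_u+\sqrt y\,e_b .$$

All squared norms equal $1+y<2$. Pairs of distinct points are of three kinds.

- Two points of the same block have inner product $y$.
- Two words $v,w$ of the same copy are *close* if $z(v-w)>a-h$. They lie in different blocks, and their inner product is $z(v-w)/d\le y+\eta$.
- All other pairs are *far*. Their inner product is at most $(a-h)/d=y-12\eta$.

A *flat* is either a block or an affine line in one copy. We will use the following property.

(∗) *If two distinct points are not far, there is a flat such that every point outside it is far from at least one of them.*

To prove it, note that no point is close to two points of one block. The two agreement sets would be disjoint, while each has more than $a-h>d/2$ elements. This proves (∗) for a pair in a block. For a close pair, it shows that a third point far from neither must be close to both. By Lemma 3(b), that point lies on the line through the pair.

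Call a line *special* if its direction is a monic polynomial with $z=a$. Every word lies on the same number $D\ge2^{d/10}$ of special lines. Distinct points of a special line have inner product exactly $y+\eta$.

**Step 2: the optimal clusterings.** Let $\mu$ be the uniform distribution on $\mathcal X$. Then $|\mathcal X|\,\mathrm{Opt}(\mu)$ is the maximum of $\sum_S\Gamma(S)$ over partitions of $\mathcal X$ into at most $k$ nonempty clusters. Here, for a cluster $S$ of size $m$,

$$\Gamma(S)=\frac1m\Big\|\sum_{v\in S}x_v\Big\|^2=1+my+E(S),\qquad E(S)=\frac1m\sum_{v\ne w\in S}(\langle x_v,x_w\rangle-y),$$

and the last sum is over ordered pairs. If $S$ contains $b(S)$ anchors, we claim that

$$E(S)\le\eta\,(q-1-b(S)).\tag{9}$$

Choose a flat $Q$ that minimizes $j=|S\setminus Q|$, so that $j\le m-1$. Call a point of $S$ *light* if it is far from fewer than $j/2$ points of $S$. By (∗) and the minimality of $j$, any two light points are far. Hence there are at most $(j+1)/2\le m/2$ light points, and $S$ contains at least $mj/4$ ordered far pairs.

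At most $2jm$ ordered close pairs have a member outside $Q$. If $I$ is the number of ordered close pairs in $S\cap Q$, it follows that

$$E(S)\le\eta\,(I/m+2j)-12\eta\cdot j/4=\eta\,(I/m-j).$$

If $Q$ is a line, then $I/m\le q-1$ and $b(S)\le j$. If $Q$ is a block, then $I=0$ and $b(S)\le q-1+j$. Both cases give (9).

There are $(q-1)\beta$ anchors in total. Summing (9) over the clusters gives

$$|\mathcal X|\,\mathrm{Opt}(\mu)\le k+y|\mathcal X|+\eta(q-1)(k-\beta).\tag{10}$$

Now take any $k-\beta=TN/q$ disjoint special lines, and let $U$ be their union. Use these lines and the remainders of the $\beta$ blocks as the $k$ clusters. Each line has $E=\eta(q-1)$ and each remainder has $E=0$, so this clustering attains (10).

Let $g_U(x)$ be the gain of $x$ at the centroid of its own cluster. In a cluster of size $m$ whose pairs all have inner product $w$, this gain is $w+(1+y-w)/m$. Every cluster has at least $q-1$ points. Therefore

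$$g_U=y+\eta1_U+r_U\ \text{ with }\ 0\le r_U\le2/q,\qquad \mu g_U=\mathrm{Opt}(\mu).\tag{11}$$

Moreover, $Pg_U\le\mathrm{Opt}(P)$ for every distribution $P$ on $\mathcal X$.

**Step 3: a sample favors some of these clusterings.** Let $\mu_M$ be the empirical measure of $M$ independent draws from $\mu$, and let $\Psi(M)=\mathbb E\,\mathrm{Opt}(\mu_M)-\mathrm{Opt}(\mu)$. We show that

$$\Psi(M)\ge\frac{A_k}{\sqrt M}\quad\text{for all }M\ge4kq,\qquad A_k=\frac{\kappa\sqrt{k\log k}}{(\log\log k)^{3/2}}.\tag{12}$$

Extend the draws to an infinite sequence $X_1,X_2,\dots$, and let $\Lambda$ be an independent Poisson variable with mean $M/2$. Let $\xi_x$ count the occurrences of $x$ among the first $\Lambda$ draws. These counts are independent Poisson variables with mean $\lambda=M/(2|\mathcal X|)\ge1$.

Call $T$ of the copies *active*. Let $\alpha=2^{-410}$. Discard each active word with $\xi_x\le\lambda$ independently with probability $\alpha/2$, and let $U_0$ be the set of active words that remain. Words belong to $U_0$ independently, with a common probability of at least $e^{-\alpha}$. The second and fourth moments of the Poisson law give $\mathbb E|\xi_x-\lambda|\ge\sqrt\lambda/2$. Hence

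$$\mathbb E[\xi_x-\lambda\mid x\in U_0]\ge\tfrac\alpha2\,\mathbb E(\lambda-\xi_x)_+\ge\alpha\sqrt\lambda/8 .$$

For large $k$, Lemma 4 applies to the special lines of each active copy. Add parallel special lines from the inactive copies until there are exactly $TN/q$ lines, and let $U$ be their union.

The set $U$ depends only on $U_0$ and on independent randomness. Given these, an inactive count has mean $\lambda$, and the count of a word of $U_0$ has the conditional mean above. Therefore

$$\mathbb E\sum_{x\in U}(\xi_x-\lambda)\ge\frac{\alpha TN}{400}\cdot\frac{\alpha\sqrt\lambda}{8}\ge\kappa\sqrt{Mkq}.$$

Since $|U|=TN$ is deterministic, the left side equals $\mathbb E\sum_{i\le\Lambda}(1_U(X_i)-\mu(U))$. The terms with $i>\Lambda$ have conditional mean zero. Also, $\mathbb E(\Lambda-M)_+\le\operatorname{Var}(\Lambda)/(2M)=1/4$. It follows that

$$M\,\mathbb E(\mu_M-\mu)(U)\ge\kappa\sqrt{Mkq}-1/4 .$$

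Finally, $\sum_x\mathbb E|\mu_M(x)-\mu(x)|\le\sqrt{2kq/M}$. By (11),

$$\Psi(M)\ge\mathbb E(\mu_M-\mu)g_U\ge(\kappa\eta-C/q)\sqrt{kq/M}.$$

As $\eta q\to\infty$, this proves (12) for large $k$.

**Step 4: no estimator finds the favored clustering.** We hide a small sample inside a larger one. A similar reduction for linear losses appears in (Sridharan, 2012).

Let $M\ge n$, and let the unknown distribution be $P=\mu_M$. Its $n$ samples are $X_{I_1},\dots,X_{I_n}$, with independent uniform indices in $[M]$. Enlarge the set of these indices, by a fixed rule, to a set $J$ of size $n$.

Condition on the indices, on $(X_i)_{i\in J}$, and on the randomness of the estimator. This fixes $\widehat{\boldsymbol\theta}_n$. The conditional mean of $P$ is $(1-n/M)\mu+(n/M)\mu_J$, where $\mu_J$ is the empirical measure of $(X_i)_{i\in J}$ and has the law of $\mu_n$. Consequently,

$$\mathbb E\,PG_{\widehat{\boldsymbol\theta}_n}\le\mathrm{Opt}(\mu)+\frac nM\Psi(n).$$

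By (8), we have $\Psi(n)\le B_k/\sqrt n$. For large $k$, we also have $A_k\le B_k$ and $4kq\le k\log k\le n$. Choose $M=\lceil4nB_k^2/A_k^2\rceil$. The excess risk, averaged over $P$, is then at least

$$\Psi(M)-\frac nM\Psi(n)\ge\frac{A_k}{\sqrt M}-\frac{B_k\sqrt n}{M}\ge\frac{A_k^2}{5B_k\sqrt n}\ge\frac{\kappa}{(\log\log k)^3}\sqrt{\frac{k\log k}{n}}.$$

The points span at most $2kq\le k\log k\le p$ dimensions. Dividing them by $\sqrt2$ places them in the unit ball of $\mathbb R^p$. □

### A.5. Proofs of Claims i–iii

*Proof of Claim i.* Apply Theorem 1 with dual norm $\ell_\infty$. Under the moment bound, $\|\cdot\|_\infty\le\|\cdot\|_2$ gives $s^2\le pv^2$ and $\mathbb E\|\sum_i\sigma_i\mathbf t_i\|_\infty^2\le npv^2$. In the bounded case, Hoeffding's inequality and a union bound give $\mathbb E\|\sum_i\sigma_i\mathbf t_i\|_\infty^2\le Cnb^2\log(2p)$. We then use the bounded form of the last term of the rate. □

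*Proof of Claim ii.* We have $a_j\le j^{-1/r}c_r(\boldsymbol\theta)$, and $\sum_jj^{-2/r}\log(ej)$ converges for $r<2$. In that case $c_\star$ is at most a multiple of $c_r$, and Theorem 2 applies. For $r\ge2$, a profile of $k$ unit norms has $c_\star/c_r\ge\sqrt{\log k}$. This ratio is unbounded, so Theorem 3 excludes a dimension-free rate $O(1/\sqrt n)$. □

*Proof of Claim iii.* Combine Theorem 2 with (2), using $c_\star(\boldsymbol\theta)\le\sqrt{k\log(ek)}$ for $k$ clusters of norm at most one. □
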